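# Correcting the under-identification bias in linear inverse problems with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of the solution of an inverse problem is estimated from $n$ noisy measurements taken along i.i.d. random directions. Part of the bias of the spectral cut-off estimator comes from the null space of the measurement operator, and no second regularisation parameter reveals it. We determine how much of this bias can be corrected. We assume source conditions of order $\beta>0$ on the solution and $0<\gamma\le1$ on the functional, and two fourth-moment bounds on a design whose law is unknown. We find the minimax length of a confidence interval up to constants, for every noise level in $[0,1]$ and every kurtosis bound in $[3,\infty]$. For $\beta<2$, bounded kurtosis and no noise, this length is $(n\log^2n)^{-(\beta+\gamma)/2}$, whereas coverage conditional on the design requires length $n^{-(\beta+\gamma)/2}$. This gain disappears when the kurtosis bound reaches $n$, and it becomes a power of $n$ when the design law is known.

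**Key Words:** Bias-correction; confidence interval; functional linear regression; inverse problem; minimax rate; U-statistic; under-identification.

## 1 Introduction

Regularised estimators in inverse problems are biased, and a confidence interval must either remove the bias or allow for it. Florens, Horowitz and Van Keilegom (2016), building on Hall and Horowitz (2013), study this question for an operator from a function space into $\mathbb R^n$. They split the bias of the spectral cut-off estimator into two parts. The first is due to regularisation, and they estimate it with a smaller cut-off. The second is due to under-identification, since $n$ measurements leave an infinite-dimensional subspace unobserved. They assume that this part is negligible.

We drop that assumption and ask how short a valid interval can be when the measurement directions are i.i.d. with an unknown law. Let $\beta>0$ and $0<\gamma\le1$ be the orders of the source conditions, $\sigma\le1$ the noise level, and $\kappa\ge3$ a bound on the kurtosis of the design. Put

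$$
s=\frac{\beta+\gamma}2,\qquad \kappa_n=\min(\kappa,n),\qquad N=\Big(\frac{\kappa_n}{n}+\sigma^2n^\beta\Big)^{-1}.
$$

Under the moment conditions of Section 2, the minimax length is of exact order

$$
\ell_n=\Big(\frac{\sigma^2}{n}\Big)^{s/(\beta+1)}+\big\{n\log^2(e+N)\big\}^{-s}+n^{-1/2}\Big(\sigma+\frac1n\Big)^{(1+\gamma)/2}.\tag{1.1}
$$

The first term is the rate of Florens et al. (2016). The second is what remains of the under-identification bias after the best possible correction. The third comes from not knowing the population eigenvectors, and matters only for $\beta\ge2$. No condition on eigenvalue decay, eigenvalue spacing or independence of the principal component scores is needed.

We also obtain two benchmarks. For $\beta<2$ and $\sigma^2\le n^{-\beta}$, the results compare as follows.

| Coverage | Design law | Order of the minimax length |
|---|---|---|
| conditional on the design | known | $n^{-s}$ |
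| unconditional | unknown | $\{n\log^2(e+N)\}^{-s}$ |
| unconditional | known | $\{nN^{1/(\beta+1)}\}^{-s}$ |

These statements concern orders of magnitude. Our intervals have at least the nominal coverage, and they use $\beta,\gamma,\sigma$ and $\kappa$. The main estimator involves U-statistics of high order, and we make no claim about computing it efficiently.

For a fixed design, the theory of optimal intervals is due to Donoho (1994) and Armstrong and Kolesár (2018). Cai and Hall (2006) and Johannes and Schenk (2013) obtain rates for linear functionals in functional regression at a fixed noise level, under spacing or link conditions. Pathak et al. (2024) give a variational formula for the minimax risk over an ellipsoid when the design law is known.

The closest work with an unknown design law concerns finite-dimensional regression. Kong and Valiant (2018) estimate the residual variance by combining polynomial approximation with unbiased estimators of moments, and we take this idea from them; related U-statistics appear in Robins et al. (2008). Their bound assumes independent components and carries a factor $k^{O(k)}$ at degree $k$. Lu (2026) finds the minimax exponent for a linear functional with an unknown, well-conditioned covariance matrix whose dimension is a fixed multiple of $n$ larger than $n$. Logarithmic gains in sample size through Chebyshev polynomials are familiar from the estimation of unseen species (Wu and Yang (2019)).

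Two ingredients give the exact order in the ill-posed, non-Gaussian setting. One is a variance inequality that uses only fourth moments and applies to U-statistics of order up to $n/2$ (Proposition 4.1). The other is a prior under which the unknown function is exactly Gaussian given the design (Proposition 6.2).

Section 2 describes the model and states the main theorem. Sections 3 to 5 construct the estimator and the interval. Section 6 proves the lower bounds, and Section 7 treats the two benchmarks.

## 2 Under-identification in a class of linear inverse problems

Let $\mathcal E$ be a real, separable, infinite-dimensional Hilbert space. We observe i.i.d. pairs $(Z_i,Y_i)\in\mathcal E\times\mathbb R$, $i=1,\dots,n$, with $E\|Z\|^2<\infty$ and

$$
Y=\langle Z,\varphi\rangle+U,\qquad E(U\mid Z)=0,\qquad E(U^2\mid Z)\le\sigma^2.\tag{2.1}
$$

The parameter of interest is $\theta=\langle\varphi,\mu\rangle$, where $\mu\in\mathcal E$ is known. The measurement operator is $K\varphi=(\langle Z_i,\varphi\rangle)_{i\le n}$. Both examples of Florens et al. (2016) have this form.

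1. *Functional linear regression.* The $Z_i$ are the observed curves.
2. *Instrumental regression.* For a regressor $X$ and an instrument $W$ with known joint law, take $\mathcal E=L^2(f_X)$ and $Z_i=f_{X|W}(\cdot\mid W_i)/f_X$. Then $\langle Z_i,\varphi\rangle=E(\varphi(X)\mid W=W_i)$.

Let $(\lambda_j^2,\varphi_j)$ be the eigenpairs of $K^*K=n^{-1}\sum_iZ_i\otimes Z_i$, and let $P$ be the projection on the span of the $Z_i$. Given the design, the spectral cut-off estimator at level $\alpha$ has bias

$$
-\sum_{0<\lambda_j\le\alpha}\langle\varphi,\varphi_j\rangle\langle\mu,\varphi_j\rangle-\langle(I-P)\varphi,\mu\rangle .
$$

The last term is the under-identification bias. It is the same for every $\alpha$, so it cancels when two cut-offs are compared.

Write $\Gamma=E(Z\otimes Z)$ and $\|u\|_\Gamma=\|\Gamma^{1/2}u\|$. A *model* consists of $\mu$, $\varphi$ and the law of $(Z,U)$. Let $\mathcal M$ be the set of models that satisfy (2.1) and the following conditions.

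- **(A1)** $E[\|Z\|^2\langle Z,u\rangle^2]\le\|u\|_\Gamma^2$ for all $u\in\mathcal E$.
- **(A2)** $E\langle Z,u\rangle^4\le\kappa\|u\|_\Gamma^4$ for all $u\in\mathcal E$. This condition is void if $\kappa=\infty$.
- **(A3)** $\varphi=\Gamma^{\beta/2}w$ and $\mu=\Gamma^{\gamma/2}w'$, with $\|w\|\le1$ and $\|w'\|\le1$.

Condition (A1), used for instance by Bach and Moulines (2013), fixes the scale of the design. It holds if $\|Z\|\le1$, and also if $Z$ is centred Gaussian with $\operatorname{tr}\Gamma\le1/3$. Summing it over an orthonormal basis gives $E\|Z\|^4\le E\|Z\|^2$. Hence $\operatorname{tr}\Gamma\le1$, and the spectrum of $\Gamma$ lies in $[0,1]$. Condition (A3) is the population form of the source conditions of Florens et al. (2016).

An interval $\mathcal I$ is a measurable function of $O=(\mu,Z_1,Y_1,\dots,Z_n,Y_n)$. It is *honest* if it contains $\theta$ with probability at least $1-\delta$ under every model in $\mathcal M$. Define

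$$
L_n=\inf_{\mathcal I\text{ honest}}\ \sup_{\mathcal M}E|\mathcal I| .
$$

Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $\beta,\gamma,\delta$. We write $a\asymp b$ if $cb\le a\le Cb$.

**Theorem 2.1.** *Let $\beta>0$, $0<\gamma\le1$ and $0<\delta<1/2$. For all $n\ge n_0$, $\sigma\in[0,1]$ and $\kappa\in[3,\infty]$,*

$$
L_n\asymp\ell_n,
$$

*with $\ell_n$ as in (1.1). The minimax root mean squared error for $\theta$ over $\mathcal M$ has the same order. The lower bounds hold even if $U$ is known to be $N(0,\sigma^2)$ and independent of $Z$.*

The upper bound applies to both examples whenever (A1)–(A3) hold. The lower bound concerns the whole class $\mathcal M$, and is proved with functional regression models.

For fixed $\sigma>0$ the first term of (1.1) dominates, so the rate of Florens et al. (2016) is attainable with no assumption on the under-identification bias. For $\beta<2$, it is attainable if and only if $\sigma^2n^\beta$ stays away from zero.

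A small noise level is equivalent to a design of large norm. If the right side of (A1) is multiplied by $d\ge1$, rescaling $Z$ shows that the minimax length is of order $d^s\ell_n$, with $\sigma$ replaced by $\sigma d^{-(\beta+1)/2}$. Take for instance $\sigma=1$, $d=n$, $\beta<2$ and $\kappa$ bounded. The three lengths in the table of Section 1 then become $1$, $(\log n)^{-(\beta+\gamma)}$ and $n^{-s/(\beta+1)}$.

## 3 The estimator

We apply a polynomial filter to $\Gamma$, rather than to $K^*K$, and estimate the result without bias. Let $q=\lceil s\rceil$. For positive integers $t$ and $k$, put $M=\lceil k\sqrt t\rceil$ and

$$
r(\lambda)=\Big(1-\frac\lambda2\Big)^t\Big(\frac{\sin M\zeta}{M\sin\zeta}\Big)^{2q},\qquad\lambda=2\sin^2\zeta .
$$

This is a polynomial in $\lambda$ of degree $D=t+q(M-1)$, with $r(0)=1$. The first factor is the Landweber filter. The second is of the Chebyshev type used in accelerated iterative methods (Engl et al. (2000)).

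Write $1-r(\lambda)=\sum_{j=1}^Dg_j\lambda^j$. Let $\mathbb U_j$ denote the average of a kernel over all ordered $j$-tuples of distinct observations. For $D\le n$, define

$$
\hat\theta=\sum_{j=1}^Dg_j\,\mathbb U_j\big[\langle\mu,Z_1\rangle\langle Z_1,Z_2\rangle\cdots\langle Z_{j-1},Z_j\rangle Y_j\big].
$$

The $j$-th kernel is square integrable by (A1), and its mean is $\langle\mu,\Gamma^j\varphi\rangle$. Hence $E\hat\theta-\theta=-\langle\mu,r(\Gamma)\varphi\rangle$. On $[0,1]$ we have $0\le r(\lambda)\le\min\{1,2/(M^2\lambda)\}^q$, so (A3) gives

$$
|E\hat\theta-\theta|\le\sup_{0\le\lambda\le1}\lambda^sr(\lambda)\le\Big(\frac2{k^2t}\Big)^s.\tag{3.1}
$$

With $t$ of order $n$, the bias falls below the order $n^{-s}$ as $k$ grows. The next section shows that the cost in standard deviation is at most exponential in $k$.

## 4 Properties of the estimator

We complexify $\mathcal E$, extending $\langle\cdot,\cdot\rangle$ bilinearly and keeping Hermitian norms. Conditions (A1) and (A2) extend to complex $u$ with $|\langle Z,u\rangle|$ in place of $\langle Z,u\rangle$, the second by Minkowski's inequality. With the Cauchy–Schwarz inequality they give

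$$
E|\langle Z,u\rangle\langle Z,f\rangle|^2\le\|u\|_\Gamma^2\min\big(\|f\|^2,\kappa\|f\|_\Gamma^2\big).\tag{4.1}
$$

When $\kappa=\infty$, any entry of a minimum that contains $\kappa$ is omitted.

For $z\notin[0,1]$, put $R=(z-\Gamma)^{-1}$, $\Delta_i=Z_i\otimes Z_i-\Gamma$ and $\xi_i=\Delta_iR\varphi+Z_iU_i/z$. Define

$$
T_l(z)=\mathbb U_l\big[\langle\mu,R\Delta_1R\cdots\Delta_{l-1}R\,\xi_l\rangle\big].
$$

The $j$-th kernel in $\hat\theta$ equals

$$
\big\langle\mu,(\Gamma+\Delta_1)\cdots(\Gamma+\Delta_{j-1})\{(\Gamma+\Delta_j)\varphi+Z_jU_j\}\big\rangle .
$$

Expand this product and apply $\mathbb U_j$. Since $R=\sum_{a\ge0}\Gamma^az^{-a-1}$ for $|z|>1$, the terms with exactly $l\ge1$ random factors sum to $(2\pi i)^{-1}\oint z^jT_l(z)\,dz$. This integral vanishes for $0\le j<l$. Therefore

$$
\hat\theta-E\hat\theta=-\sum_{l=1}^D\frac1{2\pi i}\oint r(z)T_l(z)\,dz.\tag{4.2}
$$

Each integral may be taken along any contour that winds once around $[0,1]$, and the contour may depend on $l$.

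To bound $T_l$, let $A=\Gamma|z-\Gamma|^{-2}$ and

$$
a_1=\|A\|,\qquad a_2=\min\big(a_1,\sqrt\kappa\,\|\Gamma^{1/2}A\|\big),\qquad B=2\sup_{0\le\lambda\le1}\frac{\lambda^{\beta/2}\min(1,\kappa\lambda)^{1/2}}{|z-\lambda|}+\frac\sigma{|z|}.
$$

**Proposition 4.1.** *For every model in $\mathcal M$ and $1\le l\le n/2$,*

$$
E|T_l(z)|^2\le\frac{2l}n\,B^2\|R\mu\|_\Gamma^2\Big(\frac{2\{a_1+(l-1)a_2\}}n\Big)^{l-1}.
$$

**Proof.** Let $\Psi_j(Z_1,\dots,Z_j)$ be the symmetrisation of $R\Delta_j\cdots R\Delta_1R\mu$, with $\Psi_0=R\mu$. Writing $Z_{-i}$ for $(Z_1,\dots,Z_j)$ without $Z_i$, we have

$$
\Psi_j=\frac1j\sum_{i=1}^jR\Delta_i\Psi_{j-1}(Z_{-i}).
$$

Put $W_i=\langle Z_i,\Psi_{j-1}(Z_{-i})\rangle$. Then $\Psi_j$ is obtained from $j^{-1}\sum_iW_iRZ_i$ by centring in each argument. Centring is an orthogonal projection in $L^2$, so

$$
jE\|\Psi_j\|_\Gamma^2\le E\big[\langle Z_1,AZ_1\rangle|W_1|^2\big]+(j-1)E\big|\langle Z_1,AZ_2\rangle W_1W_2\big|.\tag{4.3}
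$$

By (A1), applied conditionally on $Z_{-1}$, the first expectation is at most $a_1E\|\Psi_{j-1}\|_\Gamma^2$. The second is at most the first, by the Cauchy–Schwarz inequality.

The second expectation has another bound. Its integrand vanishes unless $Z_1$ and $Z_2$ are non-zero, and in that case

$$
2|W_1W_2|\le|W_1|^2\frac{\|Z_1\|}{\|Z_2\|}+|W_2|^2\frac{\|Z_2\|}{\|Z_1\|}.
$$

By symmetry, the expectation is at most $E[|W_1|^2\|Z_1\|\,|\langle Z_1,Au\rangle|]$, where $u=Z_2/\|Z_2\|$, or $u=0$ if $Z_2=0$. Condition on $Z_{-1}$. By (A2) and (A1), the conditional expectation is at most

$$
\big(E[|W_1|^4\mid Z_{-1}]\big)^{1/2}\big(E[\|Z_1\|^2\langle Z_1,Au\rangle^2\mid Z_{-1}]\big)^{1/2}\le\sqrt\kappa\,\|\Psi_{j-1}(Z_{-1})\|_\Gamma^2\,\|\Gamma^{1/2}A\|.
$$

Thus (4.3) gives $jE\|\Psi_j\|_\Gamma^2\le\{a_1+(j-1)a_2\}E\|\Psi_{j-1}\|_\Gamma^2$, and by iteration

$$
(l-1)!\,E\|\Psi_{l-1}\|_\Gamma^2\le\{a_1+(l-1)a_2\}^{l-1}\|R\mu\|_\Gamma^2.\tag{4.4}
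$$

Next, split $R\varphi$ into its spectral parts below and above $1/\kappa$, and apply (4.1) to each part. This gives $E|\langle u,\xi_l\rangle|^2\le B^2\|u\|_\Gamma^2$ for every fixed $u$.

The kernel of $T_l$ has mean zero in each argument, and it has the same symmetrisation as $\langle\Psi_{l-1},\xi_l\rangle$. Terms with different index sets are therefore uncorrelated, and

$$
E|T_l|^2\le\binom nl^{-1}B^2E\|\Psi_{l-1}\|_\Gamma^2.
$$

The result follows from (4.4) and $\binom nl^{-1}\le l!\,(2/n)^l$. $\square$

The bound $a_2\le a_1$ alone would cost a factor of order $l^l$. The kurtosis condition removes this factor near the origin, where $a_2$ is much smaller than $a_1$. Crossed terms play a similar role in the matrix inequalities of Tropp (2018).

For $\eta=\sinh h>0$, let $\mathcal C_\eta$ be the ellipse $\{2\sin^2(x+ih):|x|\le\pi/2\}$, which has foci $0$ and $2$.

**Lemma 4.2.** *If $z\in\mathcal C_\eta$ and $0\le p\le1$, then $|z|\ge2\eta^2$ and*

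$$
\sup_{0\le\lambda\le1}\frac{\lambda^p}{|z-\lambda|}\le\frac{2|z|^{p-1/2}}\eta,\qquad|r(z)|\le\exp\big(2t\eta^2+2qk\sqrt t\,\eta-t|z|/2\big).
$$

**Proof.** Let $\zeta=x+ih$, and assume $x\ge0$ by symmetry. We have $|z|=2|\sin\zeta|^2=2(\sin^2x+\eta^2)$.

Write $\lambda=2\sin^2x'$ with $0\le x'\le\pi/4$, so that $z-\lambda=2\sin(\zeta-x')\sin(\zeta+x')$. The first sine has modulus at least $\eta$. The second has modulus at least $|z|^{1/2}/2$, because $\sin(x+x')\ge(\sin x)/\sqrt2$. Hence $|z-\lambda|\ge\eta|z|^{1/2}$, which proves the first bound for $\lambda\le2|z|$. For $\lambda>2|z|$, the ratio is at most $2\lambda^{p-1}\le2|z|^{p-1}$, and $|z|^{1/2}\ge\eta$.

For the second bound, note that $|1-z/2|=|\cos\zeta|^2=1+2\eta^2-|z|/2$. Moreover, $\sin(M\zeta)/(M\sin\zeta)$ is an average of exponentials of modulus at most $e^{(M-1)h}\le e^{k\sqrt t\,\eta}$. $\square$

Put $\bar\beta=\min(\beta,2)$, $\omega=\min(1,2-\bar\beta)$ and $c_0=e^{-4q-6}/8$.

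**Proposition 4.3.** *Suppose that $1\le t\le c_0n$, and that $k=1$ or $\kappa k^8\le t$. Then, for every model in $\mathcal M$,*

$$
\operatorname{Var}(\hat\theta)^{1/2}\le Ce^{2qk}v,\qquad v=n^{-1/2}t^{(1-\gamma)/2}\big\{\sigma+t^{-\bar\beta/2}\min(1,\kappa/t)^{\omega/2}\big\}.
$$

**Proof.** Since $k\le\sqrt t$, we have $D\le(1+q)t\le n/2$. In the $l$-th term of (4.2) we use $\mathcal C_\eta$, with $\eta^2=1/t$ if $l\le k^2$ and $\eta^2=l/t$ if $l>k^2$. In both cases $\eta^{-1}\le\sqrt t$, and $y=t|z|\ge2$.

Lemma 4.2 with $p=(1+\gamma)/2$ gives $\|R\mu\|_\Gamma\le2t^{(1-\gamma)/2}y^{1/2}$. The numerator in $B$ is at most $\lambda^{\bar\beta/2}\min(1,\kappa\lambda)^{\omega/2}$. The choices $p=\bar\beta/2$ and $p=(\bar\beta+\omega)/2$ therefore give

$$
B\le4ty^{1/2}\big\{\sigma+t^{-\bar\beta/2}\min(1,\kappa/t)^{\omega/2}\big\}.
$$

The choices $p=1/2$ and $p=3/4$ give $a_1\le4\eta^{-2}$ and $a_2\le4\eta^{-2}\min(1,\kappa|z|)^{1/2}$. By Proposition 4.1,

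$$
(E|T_l|^2)^{1/2}\le C\sqrt l\,t\,y\,v\,Q^{(l-1)/2},\qquad Q=\frac8{n\eta^2}\big\{1+(l-1)\min(1,\kappa y/t)^{1/2}\big\}.
$$

If $l>k^2$, then $Q\le8t/n\le e^{-4q-6}$ and $|r(z)|\le e^{(2q+2)l-y/2}$.

If $l\le k^2$, then $|r(z)|\le e^{2+2qk-y/2}$. For $l=1$ the power of $Q$ equals one. For $2\le l\le k^2$ we have $\kappa l^4\le t$, so

$$
Q^{(l-1)/2}\le e^{1-l}\exp\big\{\tfrac12l^2(\kappa y/t)^{1/2}\big\}\le e^{1-l+\sqrt y/2}.
$$

In all cases, then,

$$
y\,|r(z)|\,Q^{(l-1)/2}\le Ce^{2qk}e^{-l}e^{-y/8}.
$$

By convexity, the part of $\mathcal C_\eta$ inside the disc $|z|\le u$ has length at most $2\pi u$. Hence $\oint te^{-t|z|/8}|dz|\le16\pi$. Minkowski's inequality in (4.2) now bounds the standard deviation by $Ce^{2qk}v\sum_l\sqrt l\,e^{-l}$. $\square$

## 5 Confidence intervals

**Proposition 5.1.** *Under the conditions of Theorem 2.1, $t$ and $k$ can be chosen so that*

$$
\sup_{\mathcal M}E(\hat\theta-\theta)^2\le C_1^2\ell_n^2,
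$$

*where $C_1$ depends only on $\beta$ and $\gamma$. The interval $\hat\theta\pm C_1\delta^{-1/2}\ell_n$ is then honest.*

**Proof.** Let $t_\sigma=(n/\sigma^2)^{1/(\beta+1)}\in[1,\infty]$, so that the first term of $\ell_n$ is $t_\sigma^{-s}$. We combine (3.1) with Proposition 4.3. Let $N_0>1$ be a large constant.

*Case 1: $\beta<2$ and $N\le N_0$.* Take $k=1$ and $t=\lfloor\min(c_0n,t_\sigma)\rfloor$. Then $v\le2t^{-s}$. The root mean squared error is at most $C(t_\sigma^{-s}+n^{-s})\le C\ell_n$.

*Case 2: $\beta<2$ and $N>N_0$.* Here $\omega>0$, $\kappa\le n/N$ and $\sigma^2n^\beta\le1/N$. Take

$$
t=\lfloor c_0n\rfloor,\qquad k=\Big\lceil\frac{\omega\log N}{8q}\Big\rceil .
$$

If $N_0$ is large enough, then $\kappa k^8\le nk^8/N\le t$. The bias is at most $C(n\log^2N)^{-s}$. Since $v\le Cn^{-s}N^{-\omega/2}$ and $e^{2qk}\le CN^{\omega/4}$, the standard deviation is at most $Cn^{-s}N^{-\omega/4}\le C(n\log^2N)^{-s}$.

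*Case 3: $\beta\ge2$.* Take $k=1$ and $t=\lfloor\min\{c_0n,\max(t_\sigma,1/\sigma)\}\rfloor$. The root mean squared error is at most

$$
C\big\{t^{-s}+n^{-1/2}t^{-(1+\gamma)/2}+\sigma n^{-1/2}t^{(1-\gamma)/2}\big\}.
$$

The first term is at most $C(t_\sigma^{-s}+n^{-1-\gamma/2})$. The second is at most $Cn^{-1/2}(\sigma+1/n)^{(1+\gamma)/2}$. The third is at most $t_\sigma^{-s}+n^{-1/2}\sigma^{(1+\gamma)/2}$. Each is bounded by $C\ell_n$.

The coverage statement follows from Markov's inequality. $\square$

## 6 Lower bounds for the length

Put $\varepsilon=(1-2\delta)/4$. All models in this section live in a finite-dimensional subspace of $\mathcal E$, and have $U\sim N(0,\sigma^2)$ independent of $Z$. We use Le Cam's method in the following form.

**Lemma 6.1.** *Let two random models, with targets $\theta_\pm$ and observations $O_\pm$ drawn from them, be defined on one probability space. Suppose that, with probability at least $1-3\varepsilon$, both models are in $\mathcal M$, $O_+=O_-$ and $|\theta_+-\theta_-|\ge\ell$. Then $L_n\ge\varepsilon\ell$.*

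**Proof.** Let $\mathcal I$ be honest. For each sign, the probability that the model is in $\mathcal M$ and $\theta_\pm\notin\mathcal I(O_\pm)$ is at most $\delta$. So with probability at least $1-3\varepsilon-2\delta=\varepsilon$, the first model is in $\mathcal M$ and $|\mathcal I(O_+)|\ge\ell$. $\square$

If the marginal laws of $O_\pm$ are within $\varepsilon$ in total variation, they can be coupled to agree with probability at least $1-\varepsilon$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $2\varepsilon^2$ suffices for this.

### 6.1 The under-identification term

The kurtosis enters through thinning. Let $Z$ equal $G\sim N(0,\Sigma)$ with probability $\pi_n=3/\kappa_n$, and zero otherwise. If $\operatorname{tr}\Sigma\le1/3$, then (A1) and (A2) hold, with $\Gamma=\pi_n\Sigma$.

Put $n_1=\lceil C_2n/\kappa_n\rceil$ and $p=25n_1$. Since $n_1\ge C_2$, we can fix $C_2$, depending only on $\delta$, so that

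$$
3/C_2+e^{-n_1/2}\le\varepsilon/2,\qquad2+3\log(e+12n_1/\varepsilon^2)\le n_1.\tag{6.1}
$$

By Markov's inequality, more than $n_1$ of the $Z_i$ are non-zero with probability at most $3/C_2$. At this cost in total variation, it suffices to compare samples of $n_1$ unthinned observations.

We also use Theorem II.13 of Davidson and Szarek (2001). It states that, for $p'\ge n_1$, the smallest singular value of an $n_1\times p'$ standard Gaussian matrix $\Xi$ is below $\sqrt{p'}-\sqrt{n_1}-u$ with probability at most $e^{-u^2/2}$. In particular,

$$
\Pr\big(\Xi\Xi^\top\succeq(p/4)I\big)\ge1-e^{-n_1/2}\qquad\text{if }p'\ge24n_1.\tag{6.2}
$$

**Proposition 6.2.** *Under the conditions of Theorem 2.1, $L_n\ge c\{n\log^2(e+N)\}^{-s}$.*

**Proof.** Let $N_1=\min(n_1,\sigma^{-2}n^{-\beta})$ and $m=\lceil3\log(e+12N_1/\varepsilon^2)\rceil$. By (6.1), $m+1\le n_1$. Since $N_1\le4C_2N$, we also have $m\le C\log(e+N)$.

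*Step 1: a rational function.* Put $\tau_0=1/(4m^2)$ and $\tau_j=j^2/m^2$ for $1\le j\le m$. Define $F$, its partial fraction coefficients $\nu_j$, and $H$ by

$$
F(x)=\prod_{j=0}^m\frac{\tau_j}{\tau_j+x}=\sum_{j=0}^m\frac{\nu_j\tau_j}{\tau_j+x},\qquad H(x)=\sum_{j=0}^m\frac{|\nu_j|\tau_j}{\tau_j+x}.
$$

Here $\nu_j=\prod_{i\ne j}(1-\tau_j/\tau_i)^{-1}$. Wallis' product gives $1\le\nu_0\le\pi/2$. For $j\ge1$,

$$
|\nu_j|=\frac2{4j^2-1}\,\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac2{4j^2-1}.
$$

Hence $\sum_j|\nu_j|\le3$. Since all $\tau_j\le1$ and $H(x)\ge\tau_0/(\tau_0+x)$, we have for $x\ge0$

$$
H(x)\le3,\qquad xH(x)\le3,\qquad0<F(x)/H(x)\le(1+x)^{-m}.\tag{6.3}
$$

*Step 2: the prior.* Let the $p\times(m+1)$ matrix $V$, with columns $V_0,\dots,V_m$, have density proportional to

$$
\det(I+VV^\top)^{-n_1/2}\exp\Big(-\frac p2\sum_j\tau_j\|V_j\|^2\Big).
$$

Given $V$, let the $n_1\times p$ matrix $X$ have independent rows $X_i\sim N(0,(I+VV^\top)^{-1})$. The unthinned design is $G_i=X_i/\sqrt{3p}$, whose covariance has trace at most $1/3$.

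The determinants cancel in the joint density of $(V,X)$. With $S=X^\top X/p$, the columns of $V$ are therefore independent given $X$, and

$$
V_j\mid X\sim N\big(0,p^{-1}(\tau_j+S)^{-1}\big).\tag{6.4}
$$

Define

$$
\bar\mu=\sum_j(|\nu_j|\tau_j)^{1/2}V_j,\qquad\bar\varphi=\sum_j\operatorname{sgn}(\nu_j)(|\nu_j|\tau_j)^{1/2}V_j .
$$

Given $X$, these vectors are centred and jointly Gaussian. Each has covariance $H(S)/p$, and their cross-covariance is $F(S)/p$. For a small constant $c_3\le1$, the two random models have the thinned design and

$$
\mu=c_3\lambda_*^{\gamma/2}\bar\mu,\qquad\varphi_\pm=\pm c_3\lambda_*^{\beta/2}\bar\varphi,\qquad\lambda_*=\frac{c_3}{nm^2}.
$$

*Step 3: membership and separation.* By (6.4), the operator norm of $V$ satisfies $E\|V\|^2\le\sum_j\tau_j^{-1}\le6m^2$. By (6.3), $E\|\bar\mu\|^2\le3$ and $E\|\bar\varphi\|^2\le3$. The smallest eigenvalue of $\Gamma$ on $\mathbb R^p$ is $\{\kappa_np(1+\|V\|^2)\}^{-1}$, and $\kappa_np\le50C_2n$.

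For $c_3$ small enough, Markov's inequality therefore shows that, with probability at least $1-\varepsilon/2$,

$$
\Gamma\succeq\lambda_*I,\qquad c_3\|\bar\mu\|\le1,\qquad c_3\|\bar\varphi\|\le1.
$$

On this event (A3) holds.

The matrix $S$ has $p-n_1$ zero eigenvalues, and $F(0)=1$. Given $X$, the variable $\langle\bar\mu,\bar\varphi\rangle$ thus has mean $\operatorname{tr}F(S)/p\ge24/25$. Its variance is $\operatorname{tr}\{H(S)^2+F(S)^2\}/p^2\le10/p$. It exceeds $1/2$ with probability at least $1-50/p\ge1-\varepsilon/2$.

So for each sign, with probability at least $1-\varepsilon$, the model is in $\mathcal M$ and $\pm\theta_\pm\ge c_3^2\lambda_*^s/2$.

*Step 4: indistinguishability.* The law of $X$ does not depend on the sign. The matrix $(I+VV^\top)^{-1}$ dominates the projection on the orthogonal complement of the columns of $V$, and this complement has dimension at least $24n_1$. By (6.2), the non-zero eigenvalues $x_1,\dots,x_{n_1}$ of $S$ are all at least $1/4$, except with probability $e^{-n_1/2}$. Fix such an $X$.

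Express $\bar\mu$ in the right singular basis of $X$, and the response vector in the left singular basis. The last $p-n_1$ coordinates of $\bar\mu$ are independent of the other observed coordinates, and their law does not depend on the sign. The remaining coordinates form $n_1$ independent centred Gaussian pairs

$$
\big(\bar\mu_i,\ \pm b\sqrt{x_i}\,\bar\varphi_i+\tilde U_i\big),\qquad b^2=c_3^2\lambda_*^\beta/3\le n^{-\beta}/3,
$$

where $\tilde U_i\sim N(0,\sigma^2)$. The sign changes only their correlations $\pm\varrho_i$. By (6.3),

$$
\varrho_i^2=\frac{F(x_i)^2}{H(x_i)^2}\cdot\frac{b^2x_iH(x_i)}{b^2x_iH(x_i)+p\sigma^2}\le\Big(\frac45\Big)^{2m}\min\Big(1,\frac1{p\sigma^2n^\beta}\Big).
$$

This also holds for $\sigma=0$. The conditional Kullback–Leibler divergence is

$$
\sum_i\frac{2\varrho_i^2}{1-\varrho_i^2}\le6\Big(\frac45\Big)^{2m}N_1\le6e^{-m/3}N_1\le\frac{\varepsilon^2}2 .
$$

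The laws of $O_\pm$ are therefore within $\varepsilon/2+e^{-n_1/2}+3/C_2\le\varepsilon$ in total variation. Lemma 6.1 gives $L_n\ge\varepsilon c_3^2\lambda_*^s$. $\square$

The construction explains the squared logarithm. Given the design, the contribution of an empirical eigendirection to $\theta$ has mean proportional to $F$ at the corresponding eigenvalue. The data carry information about $F$ on the positive spectrum, whereas the under-identification bias depends on $F(0)$. Poles at distance of order $m^{-2}$ from the origin allow $F(0)=1$ while $F$ is exponentially small in $m$ on the positive spectrum.

### 6.2 The other terms

**Proposition 6.3.** *Under the conditions of Theorem 2.1,*

$$
L_n\ge c\max\big\{(\sigma^2/n)^{s/(\beta+1)},\ n^{-1/2}\sigma^{(1+\gamma)/2},\ n^{-1-\gamma/2}\big\}.
$$

**Proof.** For the first two bounds we may assume $\sigma>0$.

(a) In dimension one, let $Z\sim N(0,\lambda)$ with $\lambda=(\sigma^2/n)^{1/(\beta+1)}/3$. Take $\mu=\lambda^{\gamma/2}$ and $\varphi_\pm=\pm\varepsilon\lambda^{\beta/2}$. The divergence is $2n\varepsilon^2\lambda^{\beta+1}/\sigma^2\le2\varepsilon^2$, and $\theta_+-\theta_-=2\varepsilon\lambda^s$.

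(b) In dimension two, let $u_\pm=(\sqrt{1-a^2},\pm a)$ with $a=\varepsilon\sqrt{\sigma/(2n)}$. Take

$$
Z\sim N\big(0,(u_\pm u_\pm^\top+\sigma I)/9\big),\qquad\varphi_\pm=3^{-\beta}u_\pm,\qquad\mu=(\sigma/9)^{\gamma/2}(0,1).
$$

Both models are in $\mathcal M$. For one observation, the divergence between the designs is $2a^2(1-a^2)/\{\sigma(1+\sigma)\}$. The mean divergence between the conditional laws of $Y$ is at most $2a^2(a^2+\sigma)/(9\sigma^2)$. For the sample, the total is at most $3na^2/\sigma\le2\varepsilon^2$. Finally, $\theta_+-\theta_-\ge cn^{-1/2}\sigma^{(1+\gamma)/2}$.

(c) Let $d=2n$, and let $u$ and $u_0$ be independent and uniform on the unit sphere of $\mathbb R^d$. Take

$$
Z\sim N\big(0,(uu^\top+I/d)/6\big),\qquad\varphi=6^{-\beta/2}u,\qquad\mu=(6d)^{-\gamma/2}u_0 .
$$

This model is in $\mathcal M$. The density of the design depends on $u$ only through the products $\langle Z_i,u\rangle$. Replacing $u$ by its reflection $(2P-I)u$ therefore preserves the joint law of $u$ and the design. It also leaves the observations unchanged. This defines a second random model, with

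$$
|\theta_+-\theta_-|=2\cdot6^{-\beta/2}(6d)^{-\gamma/2}\,|\langle u_0,(I-P)u\rangle|.
$$

Write $\sqrt{6d}\,Z_i=\sqrt{d+1}\,g_iu+\Xi_i$, with $g_i$ standard normal and $\Xi_i$ independent and standard normal in $u^\perp$. Let $\Xi$ have rows $\Xi_i$, and put

$$
x=u-\sqrt{d+1}\,\Xi^\top(\Xi\Xi^\top)^{-1}g .
$$

Then $x$ is orthogonal to every $Z_i$ and $\langle x,u\rangle=1$. Hence $\|(I-P)u\|\ge1/\|x\|$. The formula for the mean of an inverse Wishart matrix gives $E\|x\|^2=1+(d+1)n/(n-2)\le Cn$. So $\|(I-P)u\|\ge cn^{-1/2}$ with probability at least $1-\varepsilon$.

The vector $u_0$ is independent of $(I-P)u$, and its coordinate in any fixed direction has density at most $\sqrt d$. Thus $|\langle u_0,(I-P)u\rangle|\ge c/n$ with probability at least $1-2\varepsilon$.

In each of the three cases, Lemma 6.1 gives the stated bound. $\square$

Propositions 5.1, 6.2 and 6.3 show that $L_n\asymp\ell_n$. An estimator with maximal root mean squared error $\epsilon$ yields an honest interval of length $2\epsilon\delta^{-1/2}$, so the lower bound carries over to estimation. This proves Theorem 2.1.

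**Remark.** The theorem also holds for each fixed $\mu$ with $0<\|\mu\|\le1/2$, with the lower constant multiplied by $2^{-\beta/2}\|\mu\|$. Take a model of $\mathcal M$ in $\mathbb R^d$, marked by primes. Let $J:\mathbb R^{d+1}\to\mathcal E$ be an isometry, depending measurably on $\mu'$ only, that sends $(\mu',\sqrt{1-\|\mu'\|^2})$ to $\mu/\|\mu\|$. With an independent random sign $\varsigma$, put

$$
Z=J(Z',\varsigma)/\sqrt2,\qquad\varphi=2^{-\beta/2}J(\varphi',0),\qquad Y=2^{-(\beta+1)/2}Y'.
$$

This model is in $\mathcal M$, its data can be generated from the primed data, and $\theta=2^{-\beta/2}\|\mu\|\theta'$. An honest interval for the fixed $\mu$ thus gives one for every model used above.

## 7 Known design law and conditional coverage

Let $L_n^{\rm known}$ be defined as $L_n$, but with intervals that may use the law of $Z$, as in the second example of Section 2. Let $L_n^{\rm cond}$ be the same quantity when coverage is also required conditionally on every value of $(Z_1,\dots,Z_n)$. The upper bounds below repeat a bias correction along decreasing cut-offs. This is a multilevel Monte Carlo scheme of the kind used by Krieg (2019).

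**Theorem 7.1.** *Under the conditions of Theorem 2.1,*

$$
L_n^{\rm known}\asymp\big\{nN^{1/(\beta+1)}\big\}^{-s},\qquad L_n^{\rm cond}\asymp(\sigma^2/n)^{s/(\beta+1)}+n^{-s}.
$$

**Proof.** Put $\bar\sigma^2=\sigma^2+\kappa_nn^{-1-\beta}$ and $\rho=(\bar\sigma^2/n)^{1/(\beta+1)}$. The first rate is $\rho^s$. The second is, up to constants, its value for $\kappa=\infty$.

*Upper bounds.* Let $c_\beta=\lceil2^{\beta+2}\rceil$, and let $J$ be the largest integer with $2^{-J}\ge\max(\rho,4c_\beta/n)$. Put $\alpha_j=2^{-j}$ for $0\le j\le J$, and $\alpha_{J+1}=\rho$. Let $\Pi_j$ be the spectral projection of $\Gamma$ on $(\alpha_j,\infty)$, so that $\Pi_0=0$.

Split the sample into groups of sizes $n_j=c_\beta2^j$ for $1\le j\le J$, and a last group of size $n_{J+1}\ge n/2$. Starting from $\hat\varphi_0=0$, define

$$
\hat\varphi_j=\hat\varphi_{j-1}+\Gamma^{-1}\Pi_j\,\frac1{n_j}\sum_{i\in\text{group }j}Z_i\big(Y_i-\langle Z_i,\hat\varphi_{j-1}\rangle\big).
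$$

The error $e_j=\hat\varphi_j-\Pi_j\varphi$ has mean zero given the earlier groups. Put $v_j=\sup_{\|u\|=1}E\langle u,e_j\rangle^2$ and $\sigma_j^2=\sigma^2+\alpha_j^\beta\min(1,\kappa\alpha_j)$.

The residual at step $j$ is $U+\langle Z,(I-\Pi_{j-1})\varphi\rangle-\langle Z,e_{j-1}\rangle$, and its three terms are orthogonal given $Z$. By (2.1), (4.1) and (A1),

$$
E\langle u,e_j\rangle^2\le n_j^{-1}\|\Gamma^{-1/2}\Pi_ju\|^2(\sigma_{j-1}^2+v_{j-1}).\tag{7.1}
$$

Since $v_0=0$ and $\sigma_{j-1}^2\le2^{\beta+1}\sigma_j^2$ for $j\le J$, induction gives $v_j\le\sigma_j^2$ for $j\le J$.

Moreover, $\sigma_J^2\le C\bar\sigma^2$. Indeed, if $\rho\le4c_\beta/n$, then $\alpha_J\le8c_\beta/n$. Otherwise $\alpha_J\le2\rho$ and $\rho^\beta\le n\rho^{\beta+1}=\bar\sigma^2$. For $\tilde\theta=\langle\mu,\hat\varphi_{J+1}\rangle$, inequality (7.1) now gives

$$
E(\tilde\theta-\theta)^2\le\rho^{2s}+4n^{-1}\rho^{\gamma-1}\sigma_J^2\le C\rho^{2s}.
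$$

This proves the upper bound for $L_n^{\rm known}$.

For conditional coverage, use the tuning for $\kappa=\infty$. Write $\tilde\theta=\sum_ia_iY_i$, where the weights depend only on the design, and put

$$
\Lambda^2=\Big\|\Gamma^{\beta/2}\Big(\sum_ia_iZ_i-\mu\Big)\Big\|^2+\sigma^2\sum_ia_i^2 .
$$

This bounds the conditional mean squared error, so $\tilde\theta\pm\delta^{-1/2}\Lambda$ has conditional coverage at least $1-\delta$.

With $\kappa=\infty$, the argument above remains valid when $w$ in (A3) is random, independent of the design and the errors, and satisfies only $E(w\otimes w)\preceq I$. Indeed, the middle term of the residual then has conditional second moment at most $\alpha_{j-1}^\beta\|Z\|^2$, and the mean squared bias is still at most $\rho^{2s}$. Take independent errors of variance $\sigma^2$, and let $w$ be standard Gaussian on the first $d$ vectors of an orthonormal basis. Letting $d\to\infty$ gives $E\Lambda^2\le C\rho^{2s}$.

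*Lower bounds.* Part (a) of Proposition 6.3 uses a single design law, so it gives the term $(\sigma^2/n)^{s/(\beta+1)}$ in both cases.

For $L_n^{\rm known}$, use the thinning of Section 6.1, with $\pi_n$, $n_1$ and $p$ as defined there. Put $\lambda=\frac12(\kappa_nn^{-2-\beta})^{1/(\beta+1)}\le\pi_n/6$. With $g\sim N(0,I_p/p)$, take

$$
\Sigma=\operatorname{diag}\Big(\frac\lambda{\pi_n},\frac{I_p}{6p}\Big),\qquad\mu=(\lambda^{\gamma/2},0),\qquad\varphi_\pm=(\pm c_5\lambda^{\beta/2},\ c_4n^{-\beta/2}g).
$$

For $c_4$ small and $c_5\le1/2$, each model is in $\mathcal M$ with probability at least $1-\varepsilon$.

Given the $n_1$ unthinned design points, the responses are Gaussian. On the event in (6.2), their covariance is at least $c_4^2n^{-\beta}I/(24p)$. The conditional divergence, integrated over this event, is at most

$$
48(c_5/c_4)^2\lambda^{\beta+1}n^\beta n_1p/\pi_n\le C(c_5/c_4)^2 .
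$$

For $c_5$ small this is at most $\varepsilon^2/2$, and the laws of $O_\pm$ are within $\varepsilon$ by (6.1). The two models share their design law, so the proof of Lemma 6.1 gives $L_n^{\rm known}\ge c\lambda^s$. Together with part (a), this yields $L_n^{\rm known}\ge c\rho^s$.

For $L_n^{\rm cond}$, let $Z\sim N(0,I_{2n}/(6n))$ and $\mu=(6n)^{-\gamma/2}u$, where $u$ is a fixed unit vector. Given any design, $\varphi=0$ and $\varphi=(6n)^{-\beta/2}(I-P)u$ both satisfy (A3) and produce the same law of the responses. Under $\varphi=0$, the interval thus has length at least $(6n)^{-s}\|(I-P)u\|^2$ with conditional probability at least $1-2\delta$. Since $E\|(I-P)u\|^2=1/2$, we obtain $L_n^{\rm cond}\ge cn^{-s}$. $\square$
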